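# The Price of Determinism in Interactive Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** In realizable interactive decision making, a learner acts for $T$ rounds on adversarially chosen contexts, and its observations come from one of $N$ known models. The setting includes contextual bandits, episodic reinforcement learning and stochastic partial monitoring, and its general-purpose algorithms are randomized. We determine, up to logarithmic factors, how much is lost by forbidding randomization.

Suppose that a randomized learner achieves expected regret $\rho\ge1$. The worst possible value of the optimal deterministic regret obeys a trichotomy. It is $\Theta(\rho\log N)$ when rewards are observed and there is no noise, $\tilde\Theta(\rho+\rho^{1/2}T^{1/4})$ when rewards are observed with noise, and $\tilde\Theta(\sqrt{\rho T})$ when rewards may be hidden.

In particular, in bandits and reinforcement learning every regret bound of order at least $\sqrt T$ can be derandomized at a polylogarithmic cost, and the threshold $\sqrt T$ is sharp. The upper bounds are black-box reductions, with no dependence on the number of contexts, actions or observations.

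## 1 Introduction

We consider decision making with structured observations [FKQR21] and adversarial contexts. In each round an adversary presents a context, the learner takes an action, and an observation is drawn from an unknown model. The model belongs to a known class of size $N$, and it also determines the mean reward of each action. The learner's regret is the total mean reward it loses relative to the best action for each context.

In a contextual bandit, the observation is the reward. In a contextual Markov decision process (MDP), a round is an episode, an action is a policy, and the observation is a trajectory. In partial monitoring, the observation need not contain the reward.

The general-purpose algorithms for this setting sample their actions [FR20, FKQR21, LCCM23]. For contextual MDPs with adversarial contexts, a recent paper notes that the known algorithms are randomized [CMDP26]. Deterministic algorithms are available under additional assumptions, such as bounded eluder dimension [RV13] or i.i.d. contexts [XZ20].

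It is not clear that sampling is needed. The usual argument against deterministic learners lets the adversary penalize whichever action is about to be played, and realizability forbids this. On the other hand, an adversary who foresees the learner's response to every context can choose the one on which that response is most harmful. This leads to the following question.

> **By how much can randomization reduce the minimax regret of a realizable decision problem?**

The question has been raised and answered for particular feedback models, including bandit classification [FHMM24] and apple tasting [RSRT24, CM24]. We know of no earlier comparison that applies to all problems. We give one, and show that it is tight up to logarithmic factors.

### 1.1 Main results

Let $\mathsf R_{\rm rand}$ and $\mathsf R_{\rm det}$ be the minimax expected regrets of randomized and deterministic learners over $T$ rounds, against an adaptive adversary. A problem has *observed rewards* if each observation contains a reward in $[0,1]$ with the correct mean. It is *noiseless* if the model, context and action determine the observation. Formal definitions appear in Section 3.

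#### 1.1.1 Upper bounds

**Theorem 1.1 (Derandomization).** Consider any problem with $N$ models, and let $\rho=\max\{1,\mathsf R_{\rm rand}\}$.

1. If the problem is noiseless and has observed rewards, then $\mathsf R_{\rm det}=O(\rho\log N)$.
2. If the problem has observed rewards, then $\mathsf R_{\rm det}=O\big((\rho+\rho^{1/2}T^{1/4})\log^3(NT)\big)$.
3. In every case, $\mathsf R_{\rm det}=O(\sqrt{\rho T\log N})$.

The constants are universal. The comparison is made problem by problem, so the deterministic learner benefits from whatever structure the randomized learner exploits. By Item 2, any expected regret bound of order at least $\sqrt T$ for a finite class of contextual MDPs is attained by a deterministic learner, up to a factor $O(\log^3(NT))$.

Item 3 is proved in Section 4, and Items 1 and 2 in Section 5. The reductions are information-theoretic, and we do not claim that they are computationally efficient.

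#### 1.1.2 Lower bounds

**Theorem 1.2 (Tightness).** Let $1\le\rho\le T$ be integers. For each item below there is a problem with $\mathsf R_{\rm rand}\le3\rho$ and the stated properties.

1. It is a noiseless bandit with at most $N$ models and $\mathsf R_{\rm det}=\Omega(\min\{T,\rho\log N\})$. Here $\rho\ge4$, and $N\ge\rho^3$ is any integer above a universal constant.
2. It is a contextual bandit with at most $4T$ models and $\mathsf R_{\rm det}=\Omega\big(\rho+\rho^{1/2}(T/\log T)^{1/4}\big)$.
3. It is noiseless, possibly with hidden rewards, and has at most $4T$ models and $\mathsf R_{\rm det}=\Omega(\sqrt{\rho T})$.

We prove Theorem 1.2 in Section 6. For classes of polynomial size and randomized regret $T^\alpha$, the two theorems give the following exponents.

| Feedback | Largest possible deterministic exponent |
|---|---|
| Observed rewards, no noise | $\alpha$ |
| Observed rewards | $\max\{\alpha,\ \alpha/2+1/4\}$ |
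| Arbitrary | $\alpha/2+1/2$ |

For example, a contextual bandit with $O(T)$ models can have constant randomized regret and deterministic regret $\tilde\Omega(T^{1/4})$, and this exponent cannot be increased.

### 1.2 Additional related work

In realizable classification with full information, randomization saves at most a factor of two; see [FHMM23]. With bandit feedback the gap can grow with the number of labels [FHMM24]. Chase and Mehalel [CM24] obtain a deterministic $O(\sqrt{T\log N})$ mistake bound for apple tasting. Hanneke and Yang [HY23] compare the two kinds of learners in noiseless bandits without contexts, and [RST24, SFLT26] compare them when several labels may be correct.

Some restriction on the class is necessary. For instance, deterministic learners suffer linear regret in semiparametric bandits [KWS18]. Hidden rewards are also known to cause polynomial gaps in bounds based on the decision-estimation coefficient [FFGR23].

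Lemma 4.1 is an instance of the method of conditional expectations [ES73], and is related to the derandomization of online algorithms in [BBKTW94]. Weighting a hypothesis exponentially in the loss that the learner would have suffered under it is the technique of [CM24]. Our comparison of teams uses successive elimination [EMM06], as in model selection [PDGB20]. Section 5.3 combines a martingale extractor of the kind used in [BBEG18] with Spencer's rule for choosing signs [Spe77].

## 2 Technical overview

**Section organization.** Section 2.1 explains why the task is to control unlikely events. Section 2.2 describes how observed rewards help, and Section 2.3 describes the hard problems.

### 2.1 Technical overview: removing private randomness

The learner does not know its regret, but it can compute its regret under each model. It can therefore give each model a weight that grows as the model comes closer to witnessing a failure, and act so that the total weight does not increase. This turns a randomized learner that fails with probability $\delta$ into a deterministic one that fails with probability at most $N\delta$.

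The difficulty is that a bound on expected regret gives no useful value of $\delta$. One early random choice may lead to regret $T$ with probability $\rho/T$. Restarting every $m$ rounds limits this damage to $m$, at a cost of about $\rho T/m$. This gives Item 3.

### 2.2 Technical overview: observed rewards

When rewards are observed, several copies of a learner can be compared and the poor ones stopped. Without noise, this costs only a logarithmic factor. With noise, a copy can accumulate regret $\sqrt T$ before it is exposed.

To reduce this term, we split the learner's state into $k$ branches, run all of them for an epoch, and let a public coin choose the branch that survives. This multiplies the expected regret by $k$. An adversary who exploits determinism can spoil, in effect, only logarithmically many branches, and each survives with probability $1/k$. The regret is thus about $k\rho+\sqrt T/k$, which is $\rho^{1/2}T^{1/4}$ for the best $k$.

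Finally, we extract the public coins from the rewards. If the rewards are noisy, extraction is quick. If they are nearly noiseless, it may take many rounds, but the noiseless argument keeps the regret of those rounds small.

### 2.3 Technical overview: lower bounds

The models are the points and lines of a finite plane. Betting on a line is harmful if the true model is that line or one of its points. A costly test rules out the points of a line, but cannot rule out the line itself.

A randomized learner tests one random line and bets on it from then on. Against a deterministic learner, the adversary uses contexts to steer a test toward the true line. The learner must then test many lines to dilute this risk.

## 3 Preliminaries

### 3.1 Decision problems

A *problem* consists of finite sets $\mathcal X,\mathcal A,\mathcal O$ of contexts, actions and observations, and a class $\mathcal M$ of $N$ models. A model $M$ specifies distributions $M(\cdot\mid x,a)$ on $\mathcal O$ and mean rewards $f_M(x,a)\in[0,1]$. Put
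$$v_M(x)=\max_a f_M(x,a),\qquad \ell_M(x,a)=v_M(x)-f_M(x,a).$$
Rewards are *observed* if some map $r\colon\mathcal O\to[0,1]$ satisfies $\mathbb E_{o\sim M(\cdot\mid x,a)}r(o)=f_M(x,a)$ for all $M,x,a$. The problem is *noiseless* if every $M(\cdot\mid x,a)$ is a point mass.

A true model $M$ is fixed, and round $t$ has three steps.

1. The adversary, who knows $M$, the learner's strategy and the history, presents $x_t$.
2. The learner chooses $a_t$.
3. Both see $o_t\sim M(\cdot\mid x_t,a_t)$.

The regret is $\mathrm{Reg}=\sum_{t\le T}\ell_t$, where $\ell_t=\ell_M(x_t,a_t)$. When rewards are observed we write $r_t=r(o_t)$.

A randomized learner maps each history and context to a distribution on $\mathcal A$. By Kuhn's theorem, this also covers learners with a private internal state. A deterministic learner uses only point masses. The values $\mathsf R_{\rm rand}$ and $\mathsf R_{\rm det}$ are the minima, over the respective learners, of the maximum of $\mathbb E\,\mathrm{Reg}$ over models and adversaries. Randomized adversaries are mixtures of deterministic ones, so allowing them changes nothing.

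We assume $N,T\ge2$, and $\log$ has base two.

### 3.2 Copies of a learner

In Sections 4 and 5, $\pi$ is an optimal randomized learner and $\rho=\max\{1,\mathsf R_{\rm rand}\}$. Fix the true model. For a history $h$, let $F(h)$ be the largest expected regret that an adversary can force in the remaining $T-|h|$ rounds when $\pi$ continues from $h$. Let $U(h)$ be $F(h)$ plus the regret already incurred in $h$. Then $U(\emptyset)\le\rho$. If $\pi$ plays one round from $h$ on any context, producing $h'$, then
$$\mathbb E\,U(h')\le U(h).\tag{1}$$

A *copy* of $\pi$ keeps its own history, consisting of the rounds assigned to it. By (1), its value $U$ is a nonnegative supermartingale. If at most one copy plays in each round, any product of the values of distinct copies is a supermartingale as well.

### 3.3 Concentration

By Ville's inequality, a nonnegative supermartingale that starts at $1$ ever exceeds $2^L$ with probability at most $2^{-L}$. We use two consequences. Write $\mathbb E_\tau$ for expectation given the past before the $\tau$-th variable is drawn.

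For adapted $X_\tau\in[0,1]$, with probability at least $1-2^{-L}$, every $t$ satisfies
$$\sum_{\tau\le t}\mathbb E_\tau X_\tau\le2\sum_{\tau\le t}X_\tau+2L.\tag{2}$$
For martingale differences $\xi_\tau\in[-1,1]$ and $\eta\in(0,1]$, with the same probability, every $t$ satisfies
$$\sum_{\tau\le t}\xi_\tau\le\eta\sum_{\tau\le t}\mathbb E_\tau\xi_\tau^2+L/\eta.\tag{3}$$
These follow from $\mathbb E2^{-X}\le2^{-\mathbb EX/2}$ and $\mathbb Ee^{\eta\xi}\le e^{\eta^2\mathbb E\xi^2}$.

## 4 Removing private randomness

We state the basic tool for game trees, so that it covers a learner's auxiliary choices as well as its actions. Consider a finite tree in which each internal node belongs to the learner, the adversary or chance. All moves are public. Each of the $N$ models specifies the probabilities at chance nodes and a penalty $\phi_M\ge0$ on the leaves.

**Lemma 4.1.** Suppose that a randomized strategy of the learner has $\mathbb E_M\phi_M\le c$ for every model and adversary. Then some deterministic strategy has $\mathbb E_M\phi_M\le Nc$ for every model and adversary.

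*Proof.* For a node $u$, let $V_M(u)$ be the largest expected penalty that an adversary can force from $u$ against the randomized strategy. Let $p_M(u)$ be the product of the chance probabilities on the path to $u$. Define
$$W(u)=\sum_Mp_M(u)V_M(u).$$
The root has weight at most $Nc$. At a chance node, the weights of the children sum to $W(u)$. At an adversary node, each child has weight at most $W(u)$. At a learner node, $W(u)$ is an average of the weights of the children. The deterministic strategy moves to a child of least weight.

Fix a deterministic adversary. By induction, the leaves compatible with both strategies have total weight at most $Nc$. For every $M$, this total is at least $\sum_up_M(u)\phi_M(u)=\mathbb E_M\phi_M$, where the sum is over those leaves. ∎

When $\phi_M$ indicates a failure event, the lemma multiplies the failure probability by at most $N$. Thus a high-probability bound that depends on $\delta$ through $\log(N/\delta)$ can be derandomized by doubling that logarithm.

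*Proof of Theorem 1.1, Item 3.* Restart $\pi$ every $m$ rounds. The regret $Y$ of a block lies in $[0,m]$ and has conditional mean at most $\rho$. Hence $2^{Y/m}$ has conditional mean at most $1+\rho/m\le2^{2\rho/m}$. Lemma 4.1 with the penalty $2^{\mathrm{Reg}/m}$ gives a deterministic learner satisfying
$$\mathbb E\,2^{\mathrm{Reg}/m}\le N\,2^{2\rho\lceil T/m\rceil/m}.$$
By Jensen's inequality, $\mathbb E\,\mathrm{Reg}\le2\rho\lceil T/m\rceil+m\log N$. If $\log N\le T$, take $m=\lceil\sqrt{\rho T/\log N}\rceil$. Otherwise the trivial bound $T$ suffices. ∎

## 5 Learning with observed rewards

This section proves Items 1 and 2 of Theorem 1.1. We treat the noiseless case first, in a form that will also be used in the noisy case.

### 5.1 Learning with observed rewards: noiseless case

A *predictor* maps the history and the current context to estimates $\hat f_t(a)\in[0,1]$, one for each action. Its error is measured only on the actions played:
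$$\mathrm{Err}_t=\sum_{\tau\le t}|\hat f_\tau(a_\tau)-f_M(x_\tau,a_\tau)|.$$

**Lemma 5.1.** Fix a predictor, a number $E\ge0$ and an integer $L\ge1$. There is a deterministic learner such that for every model and adversary, with probability at least $1-3N2^{-L}$, the following holds. For every $t\le T$ with $\mathrm{Err}_t\le E$, the regret of the first $t$ rounds is at most $500(\rho L+E)$.

We obtain this learner by derandomizing the following one.

> **Baseline**
>
> **Initialize:** $4L$ copies of $\pi$, and $K=16\rho+5E/L+4$.
>
> **In round $t$:**
> 1. Let $\hat v_t=\max_a\hat f_t(a)$, and call a fixed maximizer the *greedy* action.
> 2. With probability $1/2$, play the greedy action.
> 3. Otherwise, select one of the $4L$ copies uniformly. If it is retired, play the greedy action. If it is not, let it play, and charge it $c_t=\hat v_t-\hat f_t(a_t)$.
> 4. Retire any copy whose total charge exceeds $K$.

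*Proof of Lemma 5.1.* By Lemma 4.1, it suffices to show that Baseline fails with probability at most $3\cdot2^{-L}$.

Set $c_t=0$ when no copy plays. Let $e_t^+$ and $e_t^-$ be the positive and negative parts of $v_M(x_t)-\hat v_t$, and let $\varepsilon_t=f_M(x_t,a_t)-\hat f_t(a_t)$. Then
$$\ell_t=e_t^+-e_t^-+c_t-\varepsilon_t.\tag{4}$$
Each of the following events fails with probability at most $2^{-L}$.

(a) *At least $2L$ copies finish with regret at most $16\rho$.* For a fixed set of $2L$ copies, apply Markov's inequality to the product of their values $U$. All of them exceed $16\rho$ with probability at most $16^{-2L}$. There are at most $2^{4L}$ such sets.

(b) *For every $t$, $\sum_{\tau\le t}e_\tau^-\le4\,\mathrm{Err}_t+4L$.* Step 2 plays the greedy action with probability $1/2$, and in that case $e_\tau^-\le|\varepsilon_\tau|$. Apply (2).

(c) *For every set $J$ of $L$ copies and every $t$,*
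$$\sum_{\tau\le t}e_\tau^+\le16\sum_{\tau\le t}e_\tau^+\,\mathbf 1[\text{a copy in }J\text{ is selected in round }\tau]+80L.$$
A copy in $J$ is selected with probability $1/8$. Apply (2) with $5L$ in place of $L$, and take a union bound over $J$.

Assume (a)–(c), and fix $t$ with $\mathrm{Err}_t\le E$. All sums below stop at $t$. By (b), $\sum(e_\tau^-+|\varepsilon_\tau|)\le5E+4L$. Hence at most $L$ copies have a share of this sum above $5E/L+4$.

By (a) and (4), there is therefore a set $J$ of $L$ copies, each satisfying $\sum(e_\tau^++c_\tau)\le K$ over its own rounds. These copies have not been retired, so they played whenever they were selected. Now (c) gives $\sum e_\tau^+\le16LK+80L$. The retirement rule gives $\sum c_\tau\le4L(K+1)$. By (4), the regret is at most
$$20LK+84L+E\le500(\rho L+E).\qquad∎$$

*Proof of Theorem 1.1, Item 1.* For each action, predict the most common reward among the models consistent with the history. A wrong prediction on the played action eliminates at least half of these models, so $\mathrm{Err}_T\le\log N$. Apply Lemma 5.1 with $E=\log N$ and $L=\lceil\log(4N)\rceil$. The failure probability is at most $3/4$. Against a deterministic adversary the run involves no randomness, so failure does not occur. ∎

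### 5.2 Learning with observed rewards: public coins

For the rest of Section 5, let $L=\lceil C\log(NT)\rceil$ for a sufficiently large constant $C$. Let $k\ge1$ be the least power of two with $k^2\rho\ge\sqrt T$, and set
$$\mu=k\rho,\qquad m=\lceil\mu^2\rceil,\qquad B=L^2m.$$
These parameters satisfy
$$\mu\le\rho+2\rho^{1/2}T^{1/4},\qquad \sqrt T/k\le\mu,\qquad \lceil T/m\rceil\le m.\tag{5}$$

A *public-coin learner* is deterministic, except that it may request fair bits between rounds. The adversary sees these bits before choosing the next context, and so it still foresees every action.

**Lemma 5.2.** If rewards are observed, there is a public-coin learner that requests at most $B$ bits and has expected regret $O(\mu L^{5/2})$.

We start from the following learner, which also makes random choices after seeing the context. Write $G_i(I)$ for the reward collected by team $i$ during an interval $I$ of rounds, and let $w(I)=3\sqrt{L|I|}$.

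> **Branch**
>
> **Initialize:** $L$ active teams. Each holds a history, called its *trunk*, which is initially empty.
>
> **In each epoch of $m$ rounds** (the last may be shorter):
> 1. Each team creates $k$ *branches*, which are copies of $\pi$ started from its trunk.
> 2. In each round, choose an active team uniformly, choose one of its branches uniformly, and let that branch play.
> 3. After each round, deactivate every team $i$ for which $G_j(I)-G_i(I)>2\mu+w(I)$ for some active team $j$ and some interval $I$ ending at this round. Skip this step if it would leave no active team.
> 4. At the end of the epoch, each team uses $\log k$ fresh public bits to choose a branch uniformly. The history of that branch becomes its trunk.

Branch requests at most $L\lceil T/m\rceil\log k\le B$ bits. Define
$$b=5\mu+6\sqrt{LT},\qquad b'=5\mu+6\sqrt{Lm},\qquad\theta=b'+2b/k.$$
By (5), $\theta=O(\mu\sqrt L)$.

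For the analysis, give each team a number $P$, initially $1$. Whenever one of its branches plays and moves from $h$ to $h'$, multiply $P$ by
$$\frac{\theta+U(h')}{\theta+U(h)}.$$
We say that a run has *failed* once some team has total regret above $b$, or regret above $b'$ within one epoch, or $P>2^L$.

**Lemma 5.3.** For every model and adversary, Branch fails with probability at most $3L^2T^2\,2^{-L}$.

*Proof.* By (1), each team's $P$ is a supermartingale. So some $P$ exceeds $2^L$ with probability at most $L2^{-L}$.

Let $Y_i$ be the regret of team $i$ so far plus the sum of $F$ over its current branches. Initially $Y_i\le\mu$. By (1), playing a round does not increase $Y_i$ in expectation. Replacing all branches by $k$ copies of a uniformly chosen one preserves it in expectation. These changes can be made one team at a time, so $\prod_iY_i$ is a supermartingale. Except with probability $2^{-L}$, some team $g$ therefore finishes with regret at most $2\mu$.

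For distinct teams $i,j$, consider the increments
$$\mathbf 1[i,j\text{ are active}]\cdot\big(\mathbf 1[i\text{ plays}]-\mathbf 1[j\text{ plays}]\big)\cdot(r_t+\ell_t).$$
Whichever action is played, $r_t+\ell_t$ has mean $v_M(x_t)$. Since active teams are equally likely to play, these increments are martingale differences in $[-2,2]$. Apply Azuma's inequality to every ordered pair and every interval. Except with probability $L^2T^22^{-L}$, whenever $i,j$ are active throughout $I$,
$$G_i(I)+\mathrm{Reg}_i(I)\le G_j(I)+\mathrm{Reg}_j(I)+w(I),\tag{6}$$
where $\mathrm{Reg}_i(I)$ is the regret of team $i$ during $I$.

Suppose that $g$ exists and (6) holds. Then $G_j(I)-G_g(I)\le2\mu+w(I)$ in every comparison. So $g$ is never deactivated, and Step 3 is never skipped. If team $i$ survives the comparison at the end of $I$, then (6) gives
$$\mathrm{Reg}_i(I)\le G_g(I)-G_i(I)+2\mu+w(I)\le4\mu+2w(I).$$
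The round in which a team is deactivated adds at most $1$. Thus every team has regret at most $5\mu+2w(I)$ on every interval $I$. This gives the bounds $b$ and $b'$. ∎

We now remove the random choices in Step 2. After that, the argument uses only the absence of failure and the fairness of the public bits.

*Proof of Lemma 5.2.* Apply Lemma 4.1 to the indicator of failure. The learner's move consists of the team, the branch and the action. Observations and public bits are chance moves. We obtain a public-coin learner that fails with probability at most $3NL^2T^22^{-L}\le1/T$.

Fix a model, an adversary and a team. Let $\mathcal F_e$ be the information available at the end of epoch $e$, before its bits are drawn. Let $\chi_e$ indicate that the run has not failed by then, and let $e^*$ be the last epoch with $\chi_e=1$, or $0$ if there is none.

Let $Z_e$ be the team's regret in epoch $e$, and let $X_e$ be the part incurred by the surviving branch. Then $\mathbb E[X_e\mid\mathcal F_e]=Z_e/k$. Setting $S=\sum_e\chi_eX_e$, we get
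$$\mathbb E\sum_e\chi_eZ_e=k\,\mathbb ES.\tag{7}$$

Let $h_e$ be the trunk after epoch $e$, let $P_e$ be the value of $P$ at that time, and put $\psi_e=\ln(1+U(h_e)/\theta)$. The factors of $P$ telescope along each branch, so
$$\mathbb E[\psi_e-\psi_{e-1}\mid\mathcal F_e]=\frac1k\ln\frac{P_e}{P_{e-1}}.$$
Multiply by $\chi_e$, sum over $e$, and take expectations. We have $P_{e^*}\le2^L$. Also $S\le U(h_{e^*})$, because $S$ is the regret incurred in $h_{e^*}$. Hence
$$\mathbb E\ln(1+S/\theta)\le\mathbb E\psi_{e^*}\le\frac\rho\theta+\frac Lk.\tag{8}$$

Next, $\chi_eX_e\le b'$ and $\sum_e\chi_eZ_e\le b$. Given everything up to and including the bits of epoch $e$, the sum $\sum_{e'>e}\chi_{e'}X_{e'}$ thus has expectation at most $b/k$. Expanding the square gives
$$\mathbb ES^2\le(b'+2b/k)\,\mathbb ES=\theta\,\mathbb ES.$$
Since $\ln(1+z)\ge z-z^2/2$ for $z\ge0$, the left side of (8) is at least $\mathbb ES/(2\theta)$. Therefore (7) is at most $2\mu+2\theta L$.

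Summing over the $L$ teams, and adding $1$ for failed runs, gives expected regret $O(\mu L^{5/2})$. ∎

### 5.3 Learning with observed rewards: removing the coins

The final learner has two components. The *main learner* is that of Lemma 5.2. When it requests a bit, it is paused, and a *side learner* plays until the bit has been extracted. Each component sees only its own rounds, and neither is ever restarted.

The side learner is that of Lemma 5.1, with $E=C'\mu L^3$ for a sufficiently large constant $C'$. Its predictor is Bayesian. Start from the uniform prior on $\mathcal M$, and update it by the likelihoods of the observations in side rounds. Let $\hat M_t(\cdot\mid x,a)$ be the resulting mixture, and let $\hat f_t(a)$ be the mean reward under $\hat M_t(\cdot\mid x_t,a)$.

At each state of the main learner, let $Q_M$ be $1$ plus the largest expected total regret, past and future, that an adversary can force on it under $M$. When a bit is requested, let $Q_M^0,Q_M^1$ be the values after its two outcomes, and put
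$$Q_M(y)=yQ_M^1+(1-y)Q_M^0.$$
The value just before the request is $Q_M(1/2)$. Let $\gamma=1/L$ and $\kappa=1/(4B)$.

> **Extract**
>
> **Initialize:** $y=1/2$.
>
> **While $\kappa<y<1-\kappa$, in the next round $t$:**
> 1. Let the side learner choose $a_t$.
> 2. For every model $M$, compute
> $$d_{M,t}=\frac{y(1-y)(Q_M^1-Q_M^0)}{Q_M(y)}\,\big(f_M(x_t,a_t)-\hat f_t(a_t)\big).$$
> 3. Choose $s_t\in\{-1,1\}$ to minimize $\sum_M\exp\big(\sum_{\tau\le t}(s_\tau d_{M,\tau}-d_{M,\tau}^2/2)\big)$. The inner sum runs over all side rounds, including those of earlier calls.
> 4. Observe $r_t$, set $g_t=r_t-\hat f_t(a_t)$, and replace $y$ by $y+\gamma s_t\,y(1-y)\,g_t$.
>
> **Output:** $1$ if $y\ge1-\kappa$, and $0$ otherwise.

The combined learner is deterministic. Fix the true model $M$. In the rest of this section, all sums over $t$ run over side rounds. Put
$$\varepsilon_t=f_M(x_t,a_t)-\hat f_t(a_t),\qquad H_t^2=\sum_o\Big(\sqrt{M(o\mid x_t,a_t)}-\sqrt{\hat M_t(o\mid x_t,a_t)}\Big)^2,$$
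and let $\sigma_t^2$ be the variance of the reward under $M(\cdot\mid x_t,a_t)$. The next lemma collects standard facts; compare [FKQR21, FK21].

**Lemma 5.4.** We have $|\varepsilon_t|\le H_t$ and $|\varepsilon_t|\le2\sigma_tH_t+H_t^2$. With probability at least $1-2^{-L}$, we have $\sum_tH_t^2\le2L$.

*Proof.* Abbreviate the true and predicted distributions to $p,\hat p$, and the true mean to $f$. Their total variation distance is at most $H_t$, which gives the first inequality. For the second, apply Cauchy–Schwarz to
$$|\varepsilon_t|=\Big|\sum_o(p-\hat p)(r-f)\Big|\le\sum_o\big|\sqrt p-\sqrt{\hat p}\big|\,\Big(2\sqrt p+\big|\sqrt p-\sqrt{\hat p}\big|\Big)\,|r-f|.$$

Since $\sum_o\sqrt{p\hat p}=1-H_t^2/2$, the product of the factors $e^{H_t^2/2}\sqrt{\hat p(o_t)/p(o_t)}$ is a supermartingale. The product of the ratios $\hat p(o_t)/p(o_t)$ is at least $1/N$, because the prior is uniform. By Ville's inequality, with the stated probability, $\sum_tH_t^2\le2L\ln2+\ln N\le2L$. ∎

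We bound the regret of the two components separately. First, the extracted bits serve the main learner as well as fair bits do, up to a constant factor.

**Lemma 5.5.** The expected regret of the main rounds is $O(\mu L^{5/2})$.

*Proof.* The fraction in Step 2 of Extract has absolute value at most $1$, so $|d_{M,t}|\le H_t$. Since $\cosh d\le e^{d^2/2}$, the sum minimized in Step 3 never exceeds its initial value $N$. On the event of Lemma 5.4, therefore,
$$\sum_ts_td_{M,t}\le\ln N+\frac12\sum_tH_t^2\le2L.\tag{9}$$

Let $Q$ denote $Q_M(y)$ during an extraction and $Q_M$ at other times. A main round does not increase $Q$ in expectation. A side round multiplies its conditional expectation by $1+\gamma s_td_{M,t}$, since $g_t$ has mean $\varepsilon_t$. Outputting a bit multiplies $Q$ by at most $1/(1-\kappa)$. Hence
$$Q\cdot\exp\Big(-\gamma\sum_ts_td_{M,t}\Big)\cdot(1-\kappa)^{\text{number of bits output}}$$
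is a nonnegative supermartingale. By Lemma 5.2 it starts at $O(\mu L^{5/2})$.

At the end of the game, $Q$ is at least the regret of the main rounds. The last factor is at least $3/4$, and the middle factor is at least $e^{-2}$ when (9) holds. The remaining runs contribute at most $T2^{-L}\le1$ to the expected regret. ∎

Second, extraction consumes little variance, however many rounds it takes.

**Lemma 5.6.** The expected regret of the side rounds is $O(\mu L^3)$.

*Proof.* Let $y_t$ be the value of $y$ before side round $t$, and let $z_t=\gamma s_tg_t$. The round multiplies $y(1-y)$ by $(1+(1-y_t)z_t)(1-y_tz_t)$. Using $\ln(1+z)\le z-z^2/4$ for $|z|\le1/2$, the logarithm of this factor is at most
$$(1-2y_t)z_t-z_t^2/8.$$
In each call, $y(1-y)$ starts at $1/4$. It never falls below $\kappa/4$, since it is at least $\kappa/2$ before each update and the factor above is at least $1/2$. There are at most $B$ calls, so
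$$\frac{\gamma^2}8\sum_tg_t^2\le B\ln\frac1\kappa+\gamma\sum_t(1-2y_t)s_tg_t.\tag{10}$$

Let $V=\sum_t\sigma_t^2$ and $\eta=\gamma/64$. By (2), (3) and Lemma 5.4, except with probability $3\cdot2^{-L}$,
$$V\le2\sum_tg_t^2+2L,\qquad\sum_t(1-2y_t)s_t(g_t-\varepsilon_t)\le\eta V+\frac L\eta,\qquad\sum_tH_t^2\le2L.$$
On this event, Lemma 5.4 also gives
$$\sum_t|\varepsilon_t|\le2\sqrt{2LV}+2L\le\eta V+4L/\eta.\tag{11}$$
Substituting into (10),
$$V\le2L+\frac{16B}{\gamma^2}\ln\frac1\kappa+\frac{16}\gamma\Big(2\eta V+\frac{5L}\eta\Big).$$
The coefficient of $V$ on the right is $1/2$, and $\ln(1/\kappa)=O(L)$. Hence $V=O(BL^3)=O(\mu^2L^5)$.

By (11), the total prediction error is $O(\mu L^3)$, with a constant that does not depend on $C'$. It is thus at most $E$ when $C'$ is large enough. From the side learner's point of view, the adversary and the main rounds together form a randomized adversary. So Lemma 5.1 bounds its regret by $500(\rho L+E)=O(\mu L^3)$. The exceptional events contribute at most $(3N+3)T2^{-L}\le1$. ∎

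*Proof of Theorem 1.1, Item 2.* Add the bounds of Lemmas 5.5 and 5.6, and use (5). ∎

## 6 Lower bounds

### 6.1 Lower bounds: noiseless bandits

The first construction is the standard random example for the integrality gap of set cover.

*Proof of Theorem 1.2, Item 1.* Take one context and $K=\lceil8\rho\ln N\rceil$ arms. Independently for each of $N$ models and each arm, fix the reward to be $1$ with probability $2/\rho$, and $0$ otherwise. By the Chernoff bound, with probability at least $1-1/N$, every model has at least $K/\rho$ paying arms.

Let $s=\lfloor\rho\ln N/8\rfloor$, and fix a set of at most $s$ arms. A model pays nothing on this set with probability at least $(1-2/\rho)^s\ge N^{-1/2}$. So the probability that some such set contains a paying arm of every model is at most $2^Ke^{-\sqrt N}$. This tends to zero because $\rho\le N^{1/3}$.

Fix a class in which every model has at least $K/\rho$ paying arms and no such set exists. Pulling uniformly random arms until one pays, and then repeating that arm, has expected regret at most $\rho$. For a deterministic learner, consider the first $\min\{T,s\}$ arms it pulls when all rewards are zero. Some model pays nothing on them, and each of these rounds has regret $1$ under that model. ∎

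### 6.2 Lower bounds: noisy and hidden rewards

One construction gives both remaining items. Let $q\ge2$ be a power of two, and let $\Delta\in(0,1/2]$. Take $\rho$ disjoint copies of the plane $\mathbb F_q^2$. By a *line* we mean one of the $q^2$ nonvertical lines of a plane. Each line has $q$ points, and two distinct lines share at most one.

There is one model for each point and one for each line, so $N=2\rho q^2$. A context specifies $q^2/2$ *open* lines in each plane, and all such choices are contexts. There are two kinds of actions.

- A **test** $(i,j)$ examines the $j$-th open line of plane $i$. Its reward is exactly $1/2$ if the true model is a point on this line, and exactly $0$ otherwise. This reward is observed.
- A **bet** $(\Lambda_1,\dots,\Lambda_\rho)$ names one line in each plane, open or not. It *hits* the named lines and all their points. Its mean reward is $1/2-\Delta$ if it hits the true model, and $1/2$ otherwise.

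The optimal mean reward is always $1/2$. In the *noisy version*, a bet returns a Bernoulli reward and $\Delta=1/(8\sqrt{T\ln(8T)})$. This is a contextual bandit. In the *hidden version*, a bet returns a blank observation and $\Delta=1/2$. This version is noiseless.

**Lemma 6.1.** In both versions, $\mathsf R_{\rm rand}\le\rho/2+2\Delta T/q^2$.

*Proof.* In round $i\le\rho$, test a uniformly random open line $\Lambda_i$ of plane $i$. If the reward is $1/2$, replace $\Lambda_i$ by a different parallel line. Afterwards always bet on $(\Lambda_1,\dots,\Lambda_\rho)$. The tests cost at most $\rho/2$. If the true model is a point, it is never hit. If it is a line, it is named with probability at most $2/q^2$. ∎

**Lemma 6.2.** Suppose that $N\le4T$. In both versions, $\mathsf R_{\rm det}\ge\frac1{96}\min\{\rho q,\Delta T/q\}$.

*Proof.* Fix a deterministic learner, and let $D$ be its worst-case expected regret.

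*A reference process.* The reference adversary acts as follows at each history. If some context would make the learner bet, it presents the first such context.

Otherwise, let $\mathcal I_i$ be the set of lines of plane $i$ that some context would make the learner test. Some $\mathcal I_i$ has more than $q^2/2$ elements, since otherwise there would be a context that opens only lines outside these sets. The adversary takes the first such plane, draws a line uniformly from $\mathcal I_i$, and presents the first context that makes the learner test it.

Let $\mathbb P_0$ be the law of the history against this adversary when all tests return $0$ and all bets return fair bits (or blanks, in the hidden version).

*Change of measure.* Let $\Gamma$ be the event that, under every model, the observations from the bets have likelihood at least half their likelihood in the reference process. In the hidden version, $\Gamma$ always holds.

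In the noisy version, each bet that hits a given model multiplies its likelihood ratio by $1+2\Delta\xi$, where $\xi$ is a fresh fair sign under $\mathbb P_0$. By Azuma's inequality, except with probability $1/(8T)$, the logarithm of the final ratio is at least
$$-2\Delta\sqrt{2T\ln(8T)}-4\Delta^2T>-\ln2.$$
A union bound over the models gives $\mathbb P_0(\Gamma)\ge1/2$.

For a complete history, let $n$ be the number of tests. Call a plane *light* if it is tested at most $q/2$ times. Consider the pairs consisting of a betting round and a light plane. Let $A$ count the pairs in which the named line is tested at some time, and let $A'$ count the others. We bound $D$ from below in terms of each of $n$, $A'$ and $A$.

*Tests.* Under a line model every test has regret $1/2$. Against the reference adversary, this gives
$$D\ge\tfrac14\,\mathbb E_0[\mathbf 1_\Gamma\,n].\tag{12}$$

*Bets on untested lines.* An untested line in a light plane has at least $q/2$ points that lie on no tested line. Under the model of such a point, and against the reference adversary, a history in $\Gamma$ has at least half its probability under $\mathbb P_0$. Averaging over the $\rho q^2$ point models,
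$$D\ge\frac{\Delta}{4\rho q}\,\mathbb E_0[\mathbf 1_\Gamma\,A'].\tag{13}$$

*Bets on tested lines.* Fix a plane $i$, an index $c\in\{1,\dots,q/2\}$ and a line $\Lambda$ of that plane. Let $\Lambda$ be the true model, and modify the reference adversary in one step. When it is about to induce the $c$-th test in plane $i$, it chooses $\Lambda$ if $\Lambda\in\mathcal I_i$.

Consider a history in $\Gamma$ whose $c$-th test in plane $i$ examines $\Lambda$. The modification multiplies its probability by $|\mathcal I_i|>q^2/2$, and the change of model multiplies it by at least $1/2$. Averaging over the $\rho\cdot(q/2)\cdot q^2$ triples $(i,c,\Lambda)$,
$$D\ge\frac{\Delta}{2\rho q}\,\mathbb E_0[\mathbf 1_\Gamma\,A].\tag{14}$$

Adding (12)–(14),
$$3D\ge\mathbb E_0\Big[\mathbf 1_\Gamma\Big(\frac n4+\frac{\Delta(A+A')}{4\rho q}\Big)\Big].$$
If $n>\rho q/4$, the expression in parentheses is at least $\rho q/16$. Otherwise at least $\rho/2$ planes are light. There are also at least $T/2$ bets, because $\rho q\le N/2\le2T$. Then $A+A'\ge\rho T/4$, and the expression is at least $\Delta T/(16q)$. The lemma follows from $\mathbb P_0(\Gamma)\ge1/2$. ∎

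*Proof of Theorem 1.2, Items 2 and 3.* Use the noisy version for Item 2 and the hidden version for Item 3. In either case it suffices to obtain $\mathsf R_{\rm det}=\Omega(\rho+\sqrt{\rho\Delta T})$.

Suppose first that $\rho\le\Delta T$. Choose a power of two $q\ge2$ between $\sqrt{\Delta T/\rho}$ and $2\sqrt{\Delta T/\rho}$. Then $N\le8\Delta T\le4T$. Lemma 6.1 gives $\mathsf R_{\rm rand}\le3\rho$. Lemma 6.2 gives $\mathsf R_{\rm det}\ge\sqrt{\rho\Delta T}/192$, and $\sqrt{\rho\Delta T}\ge\rho$.

If $\rho>\Delta T$, use instead a bandit with $\rho+1$ arms, exactly one of which pays $1$ while the others pay $0$. Here $\mathsf R_{\rm rand}\le\mathsf R_{\rm det}=\rho\ge\sqrt{\rho\Delta T}$. ∎

## 7 Future work

**Logarithmic factors.** The dependence on $\log N$ is tight for noiseless observed rewards. We have not determined it in the other two cases, and the exponent $3$ in Theorem 1.1 is unlikely to be optimal.

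**Oblivious adversaries.** In the noisy lower bound, the adversary reacts to past rewards. If the contexts must be fixed in advance, the noise is hidden from the adversary. Does determinism then cost only a polylogarithmic factor whenever rewards are observed?

**Few actions.** The polynomial separations use a number of actions that grows with $T$. Can they occur with a constant number of actions?

**Infinite classes.** Our bounds depend on the class through $\rho$ and $\log N$. Which sequential notion of complexity can replace $\log N$?
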